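\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{A short proof of the central limit theorem for a randomly smoothed mean}

\bigskip

Abstract
\end{center}

This note gives a short proof of the central limit theorem of Longla and
Peligrad for the randomly smoothed mean of a stationary ergodic sequence with
finite variance. The proof uses no truncation, no Lindeberg condition and no
other central limit theorem. The statement in their 2018 preprint omits a bias
term and is false in general. We prove the correctly centered theorem under
the original hypotheses, and we obtain the original conclusion in every case
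in which it is true.

\section{Introduction and results}

Let $(Y_j)_{j\in Z}$ be a stationary ergodic sequence with mean $\mu_Y$ and
variance $\sigma_Y^2<\infty$, and put
\[
\bar Y_n=\frac1n\sum_{j=1}^nY_j,\qquad
\overline{Y_n^2}=\frac1n\sum_{j=1}^nY_j^2 .
\]
The sample mean is consistent, but it need not be asymptotically normal. To
obtain normal confidence intervals for $\mu_Y$ nevertheless, Longla and
Peligrad (2018) weight the data at random. They draw an i.i.d.\ sequence
$(X_j)_{j\geq1}$ with a known density $f$, independently of the data, and form
\[
\hat r_n=\frac1{nh_nf(0)}\sum_{j=1}^nY_jK(X_j/h_n).
\]
Their assumptions on the density, the kernel and the bandwidths $h_n>0$ are
\begin{gather}
f\text{ is bounded and continuous at }0,\text{ and }f(0)>0,\label{f}\\
K\text{ is a bounded symmetric probability density},\label{K}\\
h_n\to0\quad\text{and}\quad nh_n\to\infty,\label{h}\\
\sqrt{nh_n}\,(\bar Y_n-\mu_Y)\to0\quad\text{in probability}.\label{rate}
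\end{gather}

To prove asymptotic normality, Longla and Peligrad fix a trajectory of the
data and verify Lindeberg's condition along it. This requires splitting the
observations at a truncation level, applying the ergodic theorem at every
level, and taking two successive limits. Hamadou et al.\ (2026) extend the
method to regression, taking the conditional Lindeberg argument from Longla
and Peligrad and from Leung (2020). Davydov and Tempelman (2022) argue
similarly for random sampling times. Closest to our proof are those of
Theorems 2.2 and 2.3 in Hu and Dong (2025), on randomly weighted sums of a
fixed i.i.d.\ sequence. They compare conditional characteristic functions
factor by factor, as in the classical proof of the central limit theorem
(Billingsley, 1995, Section 27), and control the expected errors by
truncation.

We use the same classical comparison. The simplification comes from the fact
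that the $n$ errors are identically distributed. Their expected sum is
therefore a single integral with respect to the law of $Y_0$, and it tends to
zero by dominated convergence.

The centering needs care. We have $E\hat r_n=\rho_n\mu_Y$, where
\[
\rho_n=\frac1{f(0)}\int K(u)f(h_nu)\,du
\]
is a known number. Although $\rho_n\to1$, the bias need not be negligible on
the scale $(nh_n)^{-1/2}$. We write
\[
b_n=\sqrt{nh_n}\,(\rho_n-1)\mu_Y,\qquad
\tau^2=\frac1{f(0)}\int K^2(u)\,du .
\]
The symbol $\Rightarrow$ stands for convergence in distribution, and a ratio
with zero denominator is read as $0$.

\begin{theorem}
\label{main}
Let $(Y_j)_{j\in Z}$ be stationary and ergodic with $0<EY_0^2<\infty$. Let
$(X_j)_{j\geq1}$ be i.i.d.\ with density $f$ and independent of
$(Y_j)_{j\in Z}$. Under (\ref{f})--(\ref{rate}),
\begin{equation}
\frac{\sqrt{nh_n}}{\sqrt{\overline{Y_n^2}}}\,(\hat r_n-\rho_n\mu_Y)
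\Rightarrow N(0,\tau^2).\label{clt}
\end{equation}
Moreover,
\begin{equation}
\frac{\sqrt{nh_n}}{\sqrt{\overline{Y_n^2}}}\,(\hat r_n-\mu_Y)
\Rightarrow N(0,\tau^2)\label{LP}
\end{equation}
if and only if $b_n\to0$.
\end{theorem}

The assumption $EY_0^2>0$ excludes only the zero sequence, for which the
statistic is $0/0$. Theorem 1 of Longla and Peligrad (2018) asserts (\ref{LP})
without the condition $b_n\to0$. That condition does not follow from the
others, as Example 1 below shows. The bias is lost in deriving their relation
(16), where $h_n^{-1}EK(X_1/h_n)$ is replaced by its limit inside an
expression multiplied by $\sqrt{nh_n}$. These comments concern the preprint;
we have not consulted the journal version of 2021.

Two consequences hold with no condition on $b_n$. The first concerns the
Nadaraya--Watson estimator $\hat m_n=f(0)\hat r_n/\hat f_n(0)$, where
$\hat f_n(0)=(nh_n)^{-1}\sum_{j=1}^nK(X_j/h_n)$.

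\begin{corollary}
\label{NW}
In the setting of Theorem \ref{main}, suppose that $\sigma_Y^2>0$ and let
$s_n^2=\overline{Y_n^2}-(\bar Y_n)^2$. Then
\[
\frac{\sqrt{nh_n\hat f_n(0)}}{s_n}\,(\hat m_n-\mu_Y)
\Rightarrow N\Big(0,\int K^2(u)\,du\Big).
\]
\end{corollary}

Corollary 2 of the preprint has $\overline{Y_n^2}$ in place of $s_n^2$, which
gives this limit only when $\mu_Y=0$.

\begin{corollary}
\label{CI}
In the setting of Theorem \ref{main}, let $0<\alpha<1$ and let $z_{\alpha/2}$
be the upper $\alpha/2$ quantile of $N(0,1)$. The interval with endpoints
\[
\frac{\hat r_n}{\rho_n}\pm z_{\alpha/2}\,\tau
\Big(\frac{\overline{Y_n^2}}{nh_n}\Big)^{1/2}
\]
contains $\mu_Y$ with probability tending to $1-\alpha$.
\end{corollary}

The division by $\rho_n$ is not new. It normalizes the kernel weights to have
mean one, as in formula (2.3) of Hamadou et al.\ (2026).

Section 2 contains the whole proof of Theorem \ref{main} and of its
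corollaries. Section 3 expresses the condition $b_n\to0$ in terms of the
bandwidth, Section 4 gives two examples, and Section 5 closes with remarks on
the proof.

\section{Proof of Theorem \ref{main}}

Write $h=h_n$ and set
\[
\xi_{n,j}=\frac{K(X_j/h)-EK(X_j/h)}{f(0)\sqrt{nh}},\qquad
W_n=\sum_{j=1}^nY_j\xi_{n,j}.
\]
Since $EK(X_j/h)=hf(0)\rho_n$, we have
\begin{equation}
\sqrt{nh}\,(\hat r_n-\rho_n\mu_Y)=W_n+\rho_n\sqrt{nh}\,(\bar Y_n-\mu_Y).
\label{dec}
\end{equation}
By (\ref{f})--(\ref{h}) and dominated convergence, $\rho_n\to1$ and
\begin{equation}
nE\xi_{n,1}^2=\int\frac{K^2(u)f(hu)}{f(0)^2}\,du-h\rho_n^2\to\tau^2,
\qquad|\xi_{n,1}|\leq\frac{\sup K}{f(0)\sqrt{nh}}\to0.\label{xi}
\end{equation}

Let $\varphi_n(s)=Ee^{is\xi_{n,1}}$, $\gamma_n(s)=e^{-\tau^2s^2/(2n)}$ and
$C=\sup_nnE\xi_{n,1}^2$, so that $\tau^2\leq C<\infty$. As $E\xi_{n,1}=0$,
Taylor's formula gives
\[
n(1-\varphi_n(s))=s^2\int_0^1(1-u)\,
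nE\big[\xi_{n,1}^2e^{ius\xi_{n,1}}\big]\,du .
\]
This has modulus at most $Cs^2/2$. By (\ref{xi}) it tends to $\tau^2s^2/2$ for
each $s$, because the exponential tends to $1$ uniformly. The same bound and
the same limit hold for $n(1-\gamma_n(s))$. Hence
\begin{equation}
D_n(s):=n|\varphi_n(s)-\gamma_n(s)|\to0\quad\text{and}\quad
D_n(s)\leq Cs^2 .\label{D}
\end{equation}

For complex numbers of modulus at most $1$, changing one factor at a time
shows that $|\prod z_j-\prod w_j|\leq\sum|z_j-w_j|$. We integrate out the
$X_j$ by independence, apply this inequality, and use that each $Y_j$ has the
law of $Y_0$. For every real $t$,
\begin{align}
\Big|Ee^{itW_n}-Ee^{-\tau^2t^2\overline{Y_n^2}/2}\Big|
&=\Big|E\Big[\prod_{j=1}^n\varphi_n(tY_j)
-\prod_{j=1}^n\gamma_n(tY_j)\Big]\Big|\nonumber\\
&\leq\frac1n\sum_{j=1}^nED_n(tY_j)=ED_n(tY_0).\label{key}
\end{align}
The last term tends to $0$ by (\ref{D}) and dominated convergence, since
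$EY_0^2<\infty$. By the ergodic theorem $\overline{Y_n^2}\to EY_0^2$ almost
surely, so $Ee^{itW_n}\to e^{-\tau^2t^2EY_0^2/2}$. L\'evy's continuity theorem
gives $W_n\Rightarrow N(0,\tau^2EY_0^2)$. Now (\ref{clt}) follows from
(\ref{dec}), (\ref{rate}) and Slutsky's theorem.

The left side of (\ref{LP}) equals that of (\ref{clt}) plus
$b_n/(\overline{Y_n^2})^{1/2}$, so $b_n\to0$ implies (\ref{LP}). Otherwise
$b_n\to b\neq0$ along a subsequence, with $b\in[-\infty,\infty]$. Along it, the
left side of (\ref{LP}) converges to a normal law with nonzero mean if $b$ is
finite, and diverges in probability if $b$ is infinite. In both cases
(\ref{LP}) fails. $\square$

\bigskip

\textbf{Proof of the corollaries.} The ratio $\hat f_n(0)/f(0)$ has mean
$\rho_n$ and variance at most $C/(nh)$, so it tends to $1$ in probability. Let
$\hat r_n'$ be the estimator $\hat r_n$ computed from $(Y_j-\mu_Y)$. Theorem
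\ref{main} gives $\sqrt{nh}\,\hat r_n'\Rightarrow N(0,\tau^2\sigma_Y^2)$.
Corollary \ref{NW} follows, because
$\hat m_n-\mu_Y=f(0)\hat r_n'/\hat f_n(0)$ when $\hat f_n(0)>0$, and
$s_n\to\sigma_Y$ almost surely. For Corollary \ref{CI}, divide (\ref{clt}) by
$\rho_n\to1$. $\square$

\section{Bandwidth selection and the bias}

For smooth $f$, the usual expansion of the bias of a kernel estimator shows
which bandwidths allow the centering in (\ref{LP}).

\begin{proposition}
\label{bias}
Assume (\ref{f})--(\ref{h}). Suppose that $f''$ exists and is bounded and
continuous, and that $A=\int u^2K(u)\,du<\infty$. Then
\[
b_n=\mu_Y\sqrt{nh_n^5}\,\Big(\frac{Af''(0)}{2f(0)}+o(1)\Big).
\]
Thus $nh_n^5\to0$ implies $b_n\to0$, and the converse holds if
$\mu_Yf''(0)\neq0$.
\end{proposition}

\textbf{Proof.} The symmetry of $K$ removes the linear term in Taylor's
formula for $f(h_nu)$, leaving
\[
f(0)(\rho_n-1)=h_n^2\int u^2K(u)\int_0^1(1-v)f''(vh_nu)\,dv\,du .
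\]
The double integral tends to $Af''(0)/2$ by dominated convergence. $\square$

\begin{remark}
For $\mu_Yf''(0)\neq0$, the deterministic optimal bandwidth in Section 3 of
Longla and Peligrad (2018) satisfies
$nh_n^5=f(0)^2\tau^2EY_0^2/(Af''(0)\mu_Y)^2$. If (\ref{rate}) holds for it,
the left side of (\ref{LP}) converges to $N(\pm\tau/2,\tau^2)$, with the sign
of $\mu_Yf''(0)$. A nominal $95\%$ interval centered at $\hat r_n$ then has
limiting coverage of about $92.1\%$. The interval of Corollary \ref{CI} has
the nominal limiting coverage.
\end{remark}

\section{Applications to independent and long memory sequences}

\textbf{Example 1. The condition on the bias cannot be dropped.} Let the $Y_j$
be i.i.d.\ $N(1,1)$, let $f$ and $K$ be the standard normal density, and take
$h_n=n^{-1/6}$. Conditions (\ref{f})--(\ref{h}) hold, and so does
(\ref{rate}), since $nh_n\mathrm{var}(\bar Y_n)=h_n\to0$. A Gaussian integral
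gives $\rho_n=(1+h_n^2)^{-1/2}$, so $b_n/n^{1/12}\to-1/2$. By (\ref{clt}), the
left side of (\ref{LP}) tends to $-\infty$ in probability.

\bigskip

\textbf{Example 2. Long memory.} Let $f$ and $K$ be as in Proposition
\ref{bias}. Let $(Y_j)$ be stationary and ergodic, with $0<EY_0^2<\infty$ and
$\mathrm{var}(\bar Y_n)=O(n^{-\beta})$ for some $0<\beta<1$. Choose
$h_n=o(n^{\beta-1})$ with $nh_n\to\infty$. Chebyshev's inequality gives
(\ref{rate}), so (\ref{clt}) holds. If $\beta\leq4/5$, then
$nh_n^5=o(n^{5\beta-4})\to0$, and the original conclusion (\ref{LP}) holds as
well.

\section{Conclusion and remarks}

The proof of Theorem \ref{main} reduces to the bound (\ref{key}), whose right
side involves only one observation. Stationarity and ergodicity serve only to
ensure that the $Y_j$ have a common law and that
$\overline{Y_n^2}\to EY_0^2$, for which convergence in probability is enough.
The theorem therefore holds with these two properties in their place. The
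symmetry of $K$ is not used in Section 2.

On the way to their theorem, Longla and Peligrad show that
$W_n\Rightarrow N(0,\tau^2EY_0^2)$ conditionally on almost every trajectory of
the data. Theorem \ref{main} does not need this fact, but it can be recovered
by adding their truncation to our argument. The proof of (\ref{D}) shows that
$D_n\to0$ uniformly on bounded sets. For each positive integer $k$,
\[
\Big|\prod_{j=1}^n\varphi_n(tY_j)-e^{-\tau^2t^2\overline{Y_n^2}/2}\Big|
\leq\sup_{|s|\leq k|t|}D_n(s)+\frac{Ct^2}n\sum_{j=1}^nY_j^2I(|Y_j|>k).
\]
The product is the conditional characteristic function of $W_n$. Outside one
null set, the right side tends to $Ct^2E[Y_0^2I(|Y_0|>k)]$ for all $t$ and
$k$, by the ergodic theorem. Letting $k\to\infty$ gives the conditional limit.

\end{document}
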